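# Beyond the multilevel rate: sharp ReLU neural network expression of Sobolev-valued holomorphic maps

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine the rate at which ReLU networks express countably-parametric $(\boldsymbol b,\varepsilon,\mathcal X)$-holomorphic maps with values in $W^{1,q}(\mathrm D)$, jointly in space and parameters and uniformly in the parameters. The best known rate comes from multilevel truncation of a polynomial chaos expansion. In general it is smaller than both the parametric rate $1/p-1$ and the spatial rate $\gamma$. We show that for $q<\infty$ it is not optimal unless it equals $\gamma$. Random sparsification of the expansion yields a larger rate, for which we prove a matching lower bound.

For affine-parametric diffusion in a polygon the new rate is $\min\{1/p-1,1/2\}$, so the multilevel loss disappears. We also find the optimal tradeoff between size and depth for networks with skip connections and polynomially bounded weights. For $q\le2$ we find the optimal rate when neither depth nor weights are restricted.

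**Keywords:** generalized polynomial chaos, multilevel approximation, deep networks, matrix sparsification, lower bounds

**MSC 2020:** 41A25, 41A46, 65N30, 68T07

## 1 Introduction

A surrogate for the solution $u(\boldsymbol x,\boldsymbol y)$ of a parametric partial differential equation (PDE) must resolve both the physical variable $\boldsymbol x\in\mathrm D\subset\mathbb R^d$ and the parameters $\boldsymbol y\in U:=[-1,1]^{\mathbb N}$. In Bayesian inversion it should be accurate uniformly in $\boldsymbol y$, because the location of the posterior is not known in advance.

Opschoor, Schwab and Zech [16, Theorem 5.2] construct such surrogates as deep ReLU neural networks (DNNs). They assume that the generalized polynomial chaos (gpc) coefficients of $u$ are $\ell^p$-summable in $\mathcal X=W^{1,q}(\mathrm D)$ and $\ell^{p^s}$-summable in a smoother space $\mathcal X^s$, whose elements can be approximated at rate $\gamma$. Here $0<p<p^s<1$. With

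$$\alpha:=\frac1p-1,\qquad \beta:=\frac1\gamma\Big(\frac1p-\frac1{p^s}\Big),$$

their rate in terms of network size is

$$r_{\rm ml}:=\min\Big\{\gamma,\ \frac{\alpha}{1+\beta}\Big\}.\tag{1}$$

They observe that it exceeds neither the rate $\alpha$ for the parameters alone nor the rate $\gamma$ for the physical variable alone. The factor $1+\beta$ is the loss incurred by discretizing both. We ask whether this loss is necessary and, if not, what the true rate is.

### 1.1 Known results on multilevel expression rates

Rates of the form (1) go back to Cohen, DeVore and Schwab [9]. They were developed for fully discrete gpc approximations in [5, Theorem 3.1], for multilevel sparse grids in [24], and for DNNs in [18, 16]. These constructions truncate the expansion and assign a spatial resolution to each retained term.

For the weaker mean-square error in $\boldsymbol y$, and $q=2$, the analysis in [5] gives the rate

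$$r_1:=\min\Big\{\gamma,\ \frac{\alpha+1/2}{1+\beta}\Big\}.\tag{2}$$

The uniform operator expression rates in [14] correspond to $p=p^s$, where $\beta=0$ and no loss arises. The lower bounds in [3] count function-valued samples and do not account for spatial resolution. We are not aware of an improvement of (1) under the above hypotheses, or of a lower bound which detects the interaction between the two discretizations.

### 1.2 Contributions

Set $\bar q:=\max\{q,2\}$ and

$$r_0:=\min\Big\{\alpha,\ \gamma,\ \frac{\alpha+\min\{1/2,\ \beta/\bar q\}}{1+\beta}\Big\}.\tag{3}$$

The following statements hold up to logarithmic factors.

1. Networks of size $N$ and polylogarithmic depth achieve the uniform error $N^{-r_0}$ (Theorem 4.2). For $q=2$ this requires only the hypotheses of [16, Theorem 5.2]. Fully discrete $N$-term gpc expansions achieve the same rate (Theorem 3.6).
2. If $q<\infty$ and $r_{\rm ml}<\gamma$, then $r_0>r_{\rm ml}$. If $\gamma\le1/\bar q$, then $r_0=\min\{\alpha,\gamma\}$. This covers Courant finite elements in $H^1$ in every dimension $d\ge2$.
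3. For $\mathcal X^s=W^{1+s,q}(\mathrm D)$, consider networks of size $N$ and depth $L$, with skip connections and polynomially bounded weights. Their optimal error is $N^{-\alpha}+(NL)^{-r_0}$ (Theorems 4.3 and 5.1). In particular, (1) is sharp at polylogarithmic depth when $q=\infty$.
4. In that setting, for $q\le2$, the optimal rate with unrestricted depth and weights is $\min\{\alpha,2r_1\}$ (Corollary 5.2).

The gain comes from the part of the expansion that multilevel truncation discards. We view its coefficients as matrices acting from $\ell^\infty$ to $\ell^q$, and replace them by sparse matrices with reweighted entries.

This is a use of Maurey's empirical method [17]. Entrywise sparsification originates in [2], sampling within rows appears in [1], and errors in the $\ell^\infty\to\ell^q$ norm are studied in [12]. That sparse sums can beat thresholding in the uniform norm is classical for trigonometric series [11]. Our deep construction uses bit extraction, as in [7, 23]. The lower bounds use weight quantization [8], difference quotients [13], and VC dimension arguments for integral norms [20].

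### 1.3 Notation

The set of finitely supported multiindices is $\mathcal F$, and $|\cdot|_q$ is the $\ell^q$ norm. Throughout, $\mathrm D$ is a bounded Lipschitz domain, $1\le q\le\infty$, $\mathcal X$ is a closed subspace of $W^{1,q}(\mathrm D)$, and $\mathcal X^s$ is a Banach space continuously embedded in $\mathcal X$. Errors are measured in

$$\|v\|_U:=\sup_{\boldsymbol y\in U}\|v(\cdot,\boldsymbol y)\|_{W^{1,q}(\mathrm D)}.$$

Constants $c,C>0$ may depend on the spaces, the exponents and $u$, but not on discretization parameters. For $N\ge2$, the symbol $\tilde O(a)$ denotes a quantity bounded by $Ca(\log N)^C$.

### 1.4 Structure of the paper

Section 2 states the hypotheses. Section 3 constructs the sparsified expansions, and Section 4 turns them into networks. Section 5 gives the lower bounds, Section 6 treats the diffusion problem, and Section 7 concludes. The longer proofs are collected in Appendix A.

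## 2 Parametric maps and spatial approximation

### 2.1 Holomorphy and gpc expansion

Let $\boldsymbol b\in\ell^p(\mathbb N)$ be positive and nonincreasing. A continuous map $u:U\to\mathcal X$ is *$(\boldsymbol b,\varepsilon,\mathcal X)$-holomorphic* if it has separately holomorphic, uniformly bounded extensions to all Bernstein polyellipses whose radii $\rho_j>1$ satisfy $\sum_jb_j(\rho_j-1)\le\varepsilon$.

Let $\mathcal L_k$ be the Legendre polynomial of degree $k$ with $\mathcal L_k(1)=1$. By [16, Theorem 3.7], for such a map there is $J\in\mathbb N$ such that

$$u=\sum_{\boldsymbol\nu\in\mathcal F}u_{\boldsymbol\nu}P_{\boldsymbol\nu},\qquad P_{\boldsymbol\nu}(\boldsymbol y):=\prod_{j\le J}\mathcal L_{\nu_j}(y_j)\prod_{j>J}y_j^{\nu_j}.$$

Here $|P_{\boldsymbol\nu}|\le1$ on $U$. The same theorem gives a nondecreasing sequence $\boldsymbol\delta\subset(1,\infty)$ with

$$(\|u_{\boldsymbol\nu}\|_{\mathcal X})\in\ell^p(\mathcal F),\qquad(\boldsymbol\delta^{\boldsymbol\nu}\|u_{\boldsymbol\nu}\|_{\mathcal X})\in\ell^1(\mathcal F),\qquad(\boldsymbol\delta^{-\boldsymbol\nu})\in\ell^{1/\alpha}(\mathcal F).\tag{4}$$

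Our hypothesis on $u$ is that of [16, Theorem 5.2].

**Assumption 2.1.** *The map $u$ is $(\boldsymbol b,\varepsilon,\mathcal X)$-holomorphic with $\boldsymbol b\in\ell^p(\mathbb N)$, and $(\|u_{\boldsymbol\nu}\|_{\mathcal X^s})\in\ell^{p^s}(\mathcal F)$, where $0<p<p^s<1$.*

### 2.2 Multilevel systems

**Assumption 2.2.** *There are $\gamma>0$ and functions $\phi_{\ell,i}$, indexed by $\ell\in\mathbb N_0$ and $i\in I_\ell$ with $|I_\ell|\le C2^{d\ell}$, with the following properties.*

(i) *For all coefficient vectors $a$, $\|\sum_ia_i\phi_{\ell,i}\|_{W^{1,q}(\mathrm D)}\le C|a|_q$.*

(ii) *Every $v\in\mathcal X^s$ has an expansion $v=\sum_\ell\sum_ia_{\ell,i}(v)\phi_{\ell,i}$ with*
$$|a_\ell(v)|_q\le C\min\{\|v\|_{\mathcal X},\ 2^{-d\gamma\ell}\|v\|_{\mathcal X^s}\}.$$

(iii) *It holds that $\|\phi_{\ell,i}\|_{W^{1,\infty}(\mathrm D)}\le C^{\ell+1}$. For $0<\eta<1$, some ReLU network $\tilde\phi_{\ell,i}$ approximates $\phi_{\ell,i}$ to accuracy $\eta$ in $W^{1,\infty}(\mathrm D)$, with size at most $C(1+\ell+\log(1/\eta))$ and weights bounded by $C(2^\ell/\eta)^C$.*

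**Proposition 2.3.** *Assumption 2.2 holds in the following cases.*

(S) *$\mathcal X=W^{1,q}(\mathrm D)$ and $\mathcal X^s=W^{1+s,q}(\mathrm D)$, with $s\in\mathbb N$ and $\gamma=s/d$.*

(F) *$\mathrm D$ is a polygon, $\mathcal X=H^1_0(\mathrm D)$ and $\mathcal X^s=\mathcal K^2_{1+\zeta}(\mathrm D)\cap H_0^1(\mathrm D)$, with $0<\zeta<1$ and $\gamma=1/2$. Here $\mathcal K^2_{1+\zeta}$ is the corner-weighted Kondratiev space [16, Equation (39)].*

We verify this in Appendix A.3, using B-splines for (S) and Courant elements on graded meshes for (F).

### 2.3 Comparison of the rates

Note that $\beta>0$ and $\alpha-\beta\gamma=1/p^s-1>0$.

**Proposition 2.4.** *It holds that $r_0\ge r_{\rm ml}$, with equality exactly when $q=\infty$ or $r_{\rm ml}=\gamma$. Moreover, $r_0=\min\{\alpha,\gamma\}$ for all $0<p<p^s<1$ if and only if $\gamma\le1/\bar q$.*

*Proof.* The first statement follows by comparing (1) and (3). If $\gamma\le1/\bar q$, then
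$$\alpha+\tfrac12\ge(1+\beta)\gamma,\qquad\alpha+\beta/\bar q\ge(1+\beta)\min\{\alpha,\gamma\}.$$
If $\gamma>1/\bar q$, choose $p,p^s$ so that $\alpha=\gamma$ and $0<\beta<1$. Then $r_0\le(\gamma+\beta/\bar q)/(1+\beta)<\gamma$. □

## 3 Sparsified polynomial chaos surrogates

We divide the expansion into dyadic blocks and compress each block separately.

### 3.1 Dyadic blocks

**Lemma 3.1.** *Let Assumption 2.1 hold and let $N\ge2$. There are $v_j\in\mathcal X^s$, with $v_j=0$ for $j>N$, and polynomials $P_j\in\{P_{\boldsymbol\nu}:|\boldsymbol\nu|_1\le C\log N\}$ such that*
$$\Big\|u-\sum_jv_jP_j\Big\|_U\le CN^{-\alpha},\qquad\|v_j\|_{\mathcal X}\le Cj^{-1/p},\qquad\|v_j\|_{\mathcal X^s}\le Cj^{-1/p^s}.$$

*Proof.* Let $C_0\ge1$ be the $\ell^{1/\alpha}$ quasinorm of $(\boldsymbol\delta^{-\boldsymbol\nu})$, and let $\Lambda:=\{\boldsymbol\nu:\boldsymbol\delta^{-\boldsymbol\nu}\ge C_0N^{-\alpha}\}$. Then $|\Lambda|\le N$, and $\delta_1^{|\boldsymbol\nu|_1}\le N^\alpha$ on $\Lambda$. By (4), $\sum_{\boldsymbol\nu\notin\Lambda}\|u_{\boldsymbol\nu}\|_{\mathcal X}\le CN^{-\alpha}$.

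Enumerate $\Lambda$ in decreasing order of the summable sequence $\|u_{\boldsymbol\nu}\|_{\mathcal X}^p+\|u_{\boldsymbol\nu}\|_{\mathcal X^s}^{p^s}$. Its $j$-th term is then at most $C/j$. For $j>|\Lambda|$ put $v_j=0$ and $P_j=1$. □

A *block* consists of the indices $n\le j<2n$, where $n\le N$ is a power of two, together with a spatial level $\ell$. We write $m=2^{d\ell}$. The norms of the $n$ coefficients in a block sum to at most a constant times

$$w(n,m):=\min\{n^{1-1/p},\ n^{1-1/p^s}m^{-\gamma}\}=n^{-\alpha}\min\{1,(n^\beta/m)^\gamma\}.$$

The next estimate is the origin of the exponent (3).

**Lemma 3.2.** *If $M\ge2$, $1\le n,m\le M$ and $nm\ge M$, then*
$$w(n,m)\big[(m/M)^{1/2}+(n/M)^{1/\bar q}\big]\le2M^{-r_0}.$$

*Proof.* Write $n=M^a$ and $m=M^b$, so that $(a,b)$ lies in the triangle $a,b\le1\le a+b$. The two summands equal $M^{-F_1}$ and $M^{-F_2}$, where
$$F_1=\alpha a+\gamma(b-\beta a)_++\frac{1-b}2,\qquad F_2=\alpha a+\gamma(b-\beta a)_++\frac{1-a}{\bar q}.$$
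The line $b=\beta a$ cuts the triangle into two polygons on which $F_1,F_2$ are affine. It therefore suffices to check the vertices.

If $a=1$, both functions are at least $\alpha$. If $b=1$, both are at least $(\alpha-\beta\gamma)a+\gamma\ge\gamma$. The remaining vertex is $(1,\beta)/(1+\beta)$. There $F_1=(\alpha+1/2)/(1+\beta)$ and $F_2=(\alpha+\beta/\bar q)/(1+\beta)$. □

### 3.2 Compression of a block

**Lemma 3.3.** *For $A\in\mathbb R^{m\times n}$ and $M\ge1$ there is a matrix $B$ with at most $2M+m$ nonzero entries such that $\sum_j|B_{ij}|\le\sum_j|A_{ij}|$ for all $i$, and*
$$\max_{|z|_\infty\le1}|(A-B)z|_q\le C_q\big[(m/M)^{1/2}+(n/M)^{1/\bar q}\big]\sum_{j=1}^n|A_{\cdot j}|_q.$$

In a Hilbert space one can select columns instead of entries, which requires no basis. The following is a variant of the column sampling argument in [4].

**Lemma 3.4.** *Let $g_1,\dots,g_n$ have norm at most one in a real Hilbert space, and let $k\ge1$. There are $\mathcal S\subset\{1,\dots,n\}$ with $|\mathcal S|\le20k\log(4n)$ and $G\in[-1,1]^{\mathcal S\times n}$ such that*
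$$\max_{|z|_\infty\le1}\Big\|\sum_{j=1}^nz_jg_j-\sum_{i\in\mathcal S}(Gz)_ig_i\Big\|\le n\sqrt{2/k}.$$

These lemmas are proved in Appendices A.1 and A.2.

**Remark 3.5.** The retained entries must be reweighted. Suppose all entries of $A$ equal one and $B$ is obtained by deleting at least half of them. Then $z=(1,\dots,1)$ gives $|(A-B)z|_q\ge\frac12\sum_j|A_{\cdot j}|_q$. Truncation thus leaves an error of order $w(n,m)$. At $m\simeq n^\beta$ and $nm\simeq M$ this is $M^{-\alpha/(1+\beta)}$, as in (1).

### 3.3 Fully discrete approximation

**Theorem 3.6.** *Let Assumptions 2.1 and 2.2 hold and let $2\le N\le M$. For each block with $2^{d\ell}\le M$ there is a matrix $B^{n,\ell}$, with at most $CM$ nonzero entries and absolute row sums at most $C$, such that*
$$u_{N,M}(\boldsymbol x,\boldsymbol y):=\sum_{n,\ell}\ \sum_{i\in I_\ell}\phi_{\ell,i}(\boldsymbol x)\sum_{n\le j<2n}B^{n,\ell}_{ij}P_j(\boldsymbol y)\tag{5}$$
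*satisfies*
$$\|u-u_{N,M}\|_U\le C\big(N^{-\alpha}+M^{-r_0}\log^2M\big).$$
*In particular, $u_{N,N}$ has $O(N\log^2N)$ terms and error $O(N^{-r_0}\log^2N)$.*

*Proof.* Apply Lemma 3.1 and expand each $v_j$ by Assumption 2.2. The levels with $2^{d\ell}>M$ contribute at most $CM^{-\gamma}\sum_jj^{-1/p^s}\le CM^{-\gamma}$.

There remain $O(\log^2M)$ blocks. For each of them the matrix $A_{ij}:=a_{\ell,i}(v_j)$ has at most $Cm$ rows and satisfies $\sum_j|A_{\cdot j}|_q\le Cw(n,m)\le C$. If $nm\le M$, take $B^{n,\ell}=A$. Otherwise take the matrix from Lemma 3.3. Since $|P_j|\le1$, Assumption 2.2(i) and Lemma 3.2 bound the error of the block by $CM^{-r_0}$, uniformly on $U$. □

## 4 DNN surrogates of $\mathcal X$-valued functions

### 4.1 Network architecture

A network has the inputs $\boldsymbol x$ and finitely many $y_j$. Each hidden unit applies $\sigma(t)=\max\{0,t\}$ to an affine function of the inputs and of units in earlier layers. The output is an affine function of inputs and units. The *size* is the number of nonzero weights, including biases, and the *depth* is the number of hidden layers.

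A network is *strictly layered* if only consecutive layers are connected. This is the architecture of [16]. The identity $t=\sigma(t)-\sigma(-t)$ converts a network of size $N$ and depth $L\ge1$ into a strictly layered one of size $O(NL)$. At polylogarithmic depth, the distinction therefore does not affect rates.

### 4.2 Networks of polylogarithmic depth

We recall the spatial hypothesis [16, Assumption 5.1].

**Assumption 4.1.** *There are $\gamma>0$ and $\theta\ge0$ such that, for all $v\in\mathcal X^s$ and $m\in\mathbb N$, some network $\Phi_m^v$ of size at most $Cm$ and depth at most $C(1+\log m)$ satisfies*
$$\|v-\Phi^v_m\|_{\mathcal X}\le Cm^{-\gamma}\|v\|_{\mathcal X^s},\quad\|\Phi^v_m\|_{\mathcal X}\le C\|v\|_{\mathcal X},\quad\|\Phi_m^v\|_{L^\infty(\mathrm D)}\le Cm^\theta\|v\|_{\mathcal X^s}.$$

**Theorem 4.2.** *Let Assumption 2.1 hold. Suppose either that* (a) *Assumption 2.2 holds, or that* (b) *$q=2$ and Assumption 4.1 holds. Then for each $N\ge2$ there is a strictly layered ReLU network $\tilde u$ with*
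$$\operatorname{size}(\tilde u)=\tilde O(N),\qquad\operatorname{depth}(\tilde u)=\tilde O(1),\qquad\|u-\tilde u\|_U=\tilde O(N^{-r_0}).$$
*In case* (a) *its weights are bounded by $N^C$.*

See Appendix A.4 for the proof.

### 4.3 Deeper networks

Depth $L$ allows a network to store $L$ bits in each weight. It does not increase the number of parameters $y_j$ that the network can read. This suggests taking $M=NL$ in Theorem 3.6. Although (5) then has about $NL$ terms, only $\tilde O(N)$ of them are active at any point $\boldsymbol x$.

**Theorem 4.3.** *Let Assumption 2.1 hold in case* (S). *For $N\ge2$ and $1\le L\le N$ there is a ReLU network $\tilde u$, with weights bounded by $N^C$, such that*
$$\operatorname{size}(\tilde u)=\tilde O(N),\qquad\operatorname{depth}(\tilde u)=\tilde O(L),\qquad\|u-\tilde u\|_U=\tilde O\big(N^{-\alpha}+(NL)^{-r_0}\big).$$

The construction is carried out in Appendix A.5.

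## 5 Lower bounds

A single map shows that these bounds are sharp at all sizes and depths.

**Theorem 5.1.** *Consider case* (S), *and fix $0<p<p^s<1$ and $\kappa\ge1$. There is a map $u(\boldsymbol y)=\sum_jy_jv_j$, with $v_j\in C_c^\infty(\mathrm D)$, which satisfies Assumption 2.1 and has the following property. Let $N\ge2$ and $1\le L\le N$, and let $f$ be a ReLU network of size at most $N$ and depth at most $L$.*

(i) *If the weights of $f$ are bounded by $N^\kappa$, then*
$$\|u-f\|_U\ge c(\log N)^{-C}\big(N^{-\alpha}+(NL)^{-r_0}\big).$$

(ii) *If $q\le2$, then for arbitrary real weights*
$$\|u-f\|_U\ge c(\log N)^{-C}\big(N^{-\alpha}+(NL)^{-r_1}\big).$$

We prove this in Appendix A.6. The map $u$ is itself a PDE solution family: it solves the Dirichlet problem for the Laplacian with an affine-parametric source term.

**Corollary 5.2.** *In case* (S) *with $q\le2$, the best rate in terms of size that holds for all maps satisfying Assumption 2.1, without restrictions on depth or weights, is*
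$$\min\{\alpha,2r_1\}=\min\Big\{\frac1p-1,\ 2\gamma,\ \frac{\gamma\,(2/p-1)}{\gamma+1/p-1/p^s}\Big\}.$$
*It is attained up to logarithmic factors.*

*Proof.* After deleting zero units, a network of size $N$ has depth at most $N$. Take $L=N$ in Theorems 4.3 and 5.1(ii). For $q\le2$ we have $r_0=\min\{\alpha,r_1,(\alpha+\beta/2)/(1+\beta)\}$. The last term is at least $r_1$ if $\beta\ge1$, and exceeds $\alpha/2$ if $\beta<1$. Hence $\min\{\alpha,2r_0\}=\min\{\alpha,2r_1\}$. □

## 6 Application to diffusion and Bayesian inference

Let $\mathrm D$ be a polygon and $g\in L^2(\mathrm D)$. Let $u(\boldsymbol y)\in H_0^1(\mathrm D)$ solve
$$-\nabla\cdot\Big(\big(a_0+\textstyle\sum_jy_j\psi_j\big)\nabla u(\boldsymbol y)\Big)=g,$$
where $a_0,\psi_j\in W^{1,\infty}(\mathrm D)$ and $\sum_j\|\psi_j\|_{L^\infty}<\operatorname{ess\,inf}a_0$.

**Corollary 6.1.** *Suppose $(\|\psi_j\|_{L^\infty})\in\ell^p$ and $(\|\psi_j\|_{W^{1,\infty}})\in\ell^{p^s}$, with $0<p<p^s<1$. Then there are strictly layered ReLU networks $\tilde u$ of size $\tilde O(N)$ and depth $\tilde O(1)$ with*
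$$\sup_{\boldsymbol y\in U}\|u(\boldsymbol y)-\tilde u(\cdot,\boldsymbol y)\|_{H^1(\mathrm D)}=\tilde O\big(N^{-\min\{1/p-1,\,1/2\}}\big).$$
*The same bound holds for gpc finite element expansions with $\tilde O(N)$ terms.*

*Proof.* Assumption 2.1 is verified for case (F), with some $\zeta\in(0,1)$, in [16, Section 5.2.2]. Apply Proposition 2.4 and Theorems 3.6 and 4.2. □

For example, let $\|\psi_j\|_{L^\infty}\simeq j^{-t}$ and $\|\psi_j\|_{W^{1,\infty}}\simeq j^{1/2-t}$, with $3/2<t<2$. For accuracy $\epsilon$, the rate (1) gives a size of essentially $\epsilon^{-2/(t-1)}$. This approaches $\epsilon^{-4}$ as $t\downarrow3/2$. Corollary 6.1 gives $\epsilon^{-2}$ up to logarithms, which is the size of one Courant finite element solution.

Now let $\mathcal O:H^1(\mathrm D)\to\mathbb R^K$ be a bounded linear observation map, and fix the data and a nondegenerate Gaussian noise model. A uniform error $\epsilon\le1$ in $u$ changes the log-likelihood by at most $C\epsilon$ on $U$. The ratio of the two posterior densities then lies in $[e^{-2C\epsilon},e^{2C\epsilon}]$, so their Hellinger distance is $O(\epsilon)$. The surrogate and this bound do not depend on the prior on $U$.

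## 7 Conclusions and further directions

The multilevel rate describes truncated expansions, and for $q<\infty$ it can understate what sparse expansions and networks achieve. The optimal exponent is (3). The interaction between space and parameters causes no loss when $\gamma\le1/\max\{q,2\}$.

These are expression results. The construction reads coefficient matrices that are larger than the surrogate, so it does not bound the work needed to find the surrogate. We have not optimized the logarithmic factors. We do not know whether Theorem 4.3 holds for strictly layered networks of large depth, or whether the weight bound in Theorem 5.1(i) can always be removed. Part (ii) removes it when $q\le2$ and either $\beta\ge1$ or $\gamma\le1/2$.

## A Proofs

### A.1 Proof of Lemma 3.3

For $q=\infty$, or if $A=0$, take $B=0$. Otherwise put $\rho_i:=\sum_j|A_{ij}|$. Minkowski's inequality gives $|\rho|_q\le\sum_j|A_{\cdot j}|_q$. It therefore suffices to prove the bound with $|\rho|_q$ in place of this sum. We normalize $|\rho|_q=1$ and leave zero rows unchanged.

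Set $k_i:=\lceil M(\rho_i^q+1/m)\rceil$, so that $\sum_ik_i\le2M+m$. Let row $i$ of $B$ be the average of $k_i$ random vectors $\rho_i\operatorname{sign}(A_{ij})e_j$, where $j$ is drawn with probability $|A_{ij}|/\rho_i$. All draws are independent. Then $\mathbb EB=A$, and the claims on sparsity and row sums hold.

Fix $z\in\{\pm1\}^n$. The variables $\xi_i:=((B-A)z)_i/(2\rho_i)$ are independent, and $|\xi_i|\le1$. By Hoeffding's inequality, $Y_i:=k_i\xi_i^2$ satisfies $\mathbb P(Y_i>t)\le2e^{-2t}$. Define
$$X_i:=k_i|\xi_i|^{\bar q}=k_i^{1-\bar q/2}Y_i^{\bar q/2}\le Y_i.$$
Since $e^x\le1+xe^x$ and $k_i\ge M/m$,
$$\mathbb Ee^{X_i}\le1+k_i^{1-\bar q/2}\,\mathbb E\big[Y_i^{\bar q/2}e^{Y_i}\big]\le\exp\big(C_q(M/m)^{1-\bar q/2}\big).$$
By Markov's inequality, the bound
$$\sum_iX_i\le n+C_qM(m/M)^{\bar q/2}$$
fails with probability at most $e^{-n}$. As $2^ne^{-n}<1$, some $B$ satisfies it for all sign vectors $z$.

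The numbers $\rho_i^q\le k_i/M$ sum to one. Jensen's inequality thus gives
$$\tfrac12|(B-A)z|_q=\Big(\sum_i\rho_i^q|\xi_i|^q\Big)^{1/q}\le\Big(\sum_i\rho_i^q|\xi_i|^{\bar q}\Big)^{1/\bar q}\le\Big(\frac nM+C_q\Big(\frac mM\Big)^{\bar q/2}\Big)^{1/\bar q}.$$
By convexity this extends to all $z\in[-1,1]^n$. □

### A.2 Proof of Lemma 3.4

We use the matrix Bernstein inequality [21, Theorem 1.4]. For independent, centered, symmetric random matrices $X_j$ of dimension at most $n$, with $\lambda_{\max}(X_j)\le R$ and $\|\sum_j\mathbb EX_j^2\|\le V$, it states that
$$\mathbb P\Big(\lambda_{\max}\big(\textstyle\sum_jX_j\big)\ge t\Big)\le n\exp\Big(-\dfrac{t^2/2}{V+Rt/3}\Big).$$

Put $\lambda:=n/k$ and $\vartheta:=10\log(4n)/\lambda$. If $\vartheta\ge1$, keep all indices and take $G=I$. Otherwise include each index in $\mathcal S$ independently with probability $\vartheta$.

Let $Tz:=\sum_jz_jg_j$, and let $T_{\mathcal S}$ be its restriction to $\mathbb R^{\mathcal S}$. On the span of the $g_j$, define
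$$\Sigma:=TT^*+\lambda I,\qquad\Sigma_{\mathcal S}:=\vartheta^{-1}T_{\mathcal S}T_{\mathcal S}^*+\lambda I,\qquad h_j:=\Sigma^{-1/2}g_j.$$
Then $\|h_j\|^2\le1/\lambda$ and $\sum_jh_jh_j^*\preceq I$. The matrices $X_j:=(1-\vartheta^{-1}\mathbf 1_{j\in\mathcal S})h_jh_j^*$ satisfy the hypotheses above with $R=V=1/(\vartheta\lambda)$. Their sum is $\Sigma^{-1/2}(\Sigma-\Sigma_{\mathcal S})\Sigma^{-1/2}$.

Taking $t=1/2$ shows that $\Sigma_{\mathcal S}\succeq\Sigma/2$ except with probability $ne^{-3\vartheta\lambda/28}<1/4$. Also $|\mathcal S|\le2\vartheta n=20k\log(4n)$ with probability at least $1/2$. Fix $\mathcal S$ with both properties.

Let $G:=\vartheta^{-1}T_{\mathcal S}^*\Sigma_{\mathcal S}^{-1}T$. Its entries are bounded by $1/(\vartheta\lambda)\le1$. Moreover $T-T_{\mathcal S}G=\lambda\Sigma_{\mathcal S}^{-1}T$, and
$$\|\lambda\Sigma_{\mathcal S}^{-1}T\|^2\le\lambda\|\Sigma_{\mathcal S}^{-1/2}T\|^2\le2\lambda.$$
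The claim follows from $|z|_2\le\sqrt n$. □

### A.3 Proof of Proposition 2.3

**Step 1. Products.** We use the construction of [22, 18]. The piecewise linear interpolant $\mathrm{sq}$ of $t^2$ on $2^k$ equal subintervals of $[0,1]$ is realized by a network of size $O(k)$ with bounded weights. For $K\ge1$ set
$$\tilde\times(a,b):=K^2\Big[\mathrm{sq}\Big(\frac{|a+b|}{2K}\Big)-\mathrm{sq}\Big(\frac{|a-b|}{2K}\Big)\Big].$$
For a suitable $k=O(1+\log(K/\eta))$, the error $ab-\tilde\times(a,b)$ has supremum norm and Lipschitz constant at most $\eta$ on $[-K,K]^2$. For $K=1$ the values on this square lie in $[-1,1]$. Finally,
$$\tilde\times(0,b)=\tilde\times(b,0)=0\qquad\text{for all }b\in\mathbb R.\tag{6}$$

**Step 2. Case (S).** Let $\mathcal B$ be the centered cardinal B-spline of even order $2R\ge s+1$, supported in $[-R,R]$. Define
$$\Psi(t):=\prod_{k=1}^d\mathcal B(t_k),\qquad\phi_{\ell,i}(\boldsymbol x):=2^{\ell(d/q-1)}\Psi(2^\ell\boldsymbol x-i).$$
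Let $I_\ell$ contain the $i\in\mathbb Z^d$ for which $\phi_{\ell,i}$ does not vanish identically on $\mathrm D$. Bounded overlap of the supports gives (i).

We use two standard facts, see [10]. First, $\|\sum_ia_i\phi_{\ell,i}\|_{L^q(\mathbb R^d)}\simeq2^{-\ell}|a|_q$. Second, there are quasi-interpolants $Q_\ell$ onto these nested spline spaces with
$$\|v-Q_\ell v\|_{L^q(\mathbb R^d)}\le C2^{-t\ell}\|v\|_{W^{t,q}(\mathbb R^d)},\qquad t=1,\dots,2R.$$
Extend $v$ to $\mathbb R^d$ by Stein's operator, which is bounded in both $W^{1,q}$ and $W^{1+s,q}$. Let $a_\ell(v)$ be the coefficients of $(Q_\ell-Q_{\ell-1})v$, where $Q_{-1}=0$. The choices $t=1$ and $t=1+s$ give (ii).

By the truncated power formula and evenness, $\mathcal B(t)$ is a linear combination of the functions $\sigma(\mu-|t|)^{2R-1}$, $1\le\mu\le R$. So $\Psi$ is a fixed linear combination of products of the factors $\sigma(\mu-|t_k|)/R\in[0,1]$. Replacing each multiplication by $\tilde\times$ gives a network $\tilde\Psi$ with $W^{1,\infty}$ error $O(\eta)$. Rescaling and adjusting $\eta$ proves (iii). For later use, $\tilde\Psi$ is even in each variable and, by (6), vanishes when $|t|_\infty\ge R$.

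**Step 3. Case (F).** The graded triangulations of [6] are nested and uniformly shape regular. Each triangle is split into four triangles of comparable diameter. Their Courant spaces $V_\ell\subset H_0^1(\mathrm D)$ satisfy $\operatorname{dist}_{H^1}(v,V_\ell)\le C2^{-\ell}\|v\|_{\mathcal X^s}$.

Let $\phi_{\ell,i}$ be the nodal basis and $h_\ell$ the local mesh size. Scaling gives (i) and $|a|_2\simeq\|h_\ell^{-1}\sum_ia_i\phi_{\ell,i}\|_{L^2}$. The Scott–Zhang projection $Q_\ell$ onto $V_\ell$ satisfies $\|h_\ell^{-1}(v-Q_\ell v)\|_{L^2}\le C\|v\|_{H^1}$ by [19]. As it is a projection, the right side may be replaced by $C\operatorname{dist}_{H^1}(v,V_\ell)$. Since $h_\ell\simeq h_{\ell-1}$, the coefficients of $(Q_\ell-Q_{\ell-1})v$ satisfy (ii).

Nodal basis functions can be emulated exactly [15]. We give a formula which also bounds the weights. Let $\phi=\phi_{\ell,i}$, let $T$ run over the triangles at node $i$, and let $\lambda_{T,z}$ be the barycentric coordinates of $T$, extended affinely to $\mathbb R^2$. On $\mathrm D$,
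$$\phi=\max_T\ \sigma\Big(\lambda_{T,i}-2\operatorname{Lip}(\phi)\operatorname{diam}(T)\sum_z\sigma(-\lambda_{T,z})\Big).$$
Indeed, the term for $T$ equals $\phi$ on $T$. It is at most $\phi$ elsewhere, because
$$\lambda_{T,i}\le\phi+2\operatorname{Lip}(\phi)\operatorname{dist}(\cdot,T),\qquad\operatorname{dist}(\cdot,T)\le\operatorname{diam}(T)\sum_z\sigma(-\lambda_{T,z}).$$
This network has bounded size and weights at most $C^{\ell+1}$, which proves (iii). □

### A.4 Proof of Theorem 4.2

**Step 1. Polynomials.** In terms of its roots, $\mathcal L_k(t)=\binom{2k}k\prod_{i=1}^k\frac{t-t_i}2$. Thus each $P_j$ in Lemma 3.1 is a product of $O(\log N)$ affine factors with values in $[-1,1]$, times a constant bounded by $N^C$. By iterating $\tilde\times$ with $K=1$, we obtain a network $\tilde P_j$ of size $\tilde O(1)$ whose uniform error is any prescribed negative power of $N$.

**Step 2. Sums of products.** Suppose $\tilde g$ has $L^\infty$ and $W^{1,q}$ norms at most $K$, and $\|g-\tilde g\|_{W^{1,q}}\le\eta$. Let $F,\tilde F\in[-K,K]$ with $|F-\tilde F|\le\eta$. The two error bounds for $\tilde\times$ imply
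$$\|gF-\tilde\times(\tilde g,\tilde F)\|_{W^{1,q}(\mathrm D)}\le CK\eta.\tag{7}$$
Below, $K$ and the number of products are bounded by a power of $N$. Taking $\eta=N^{-C}$ with $C$ large makes the total emulation error at most $N^{-\alpha}$, at a cost of $\tilde O(1)$ per product.

**Step 3. Case (a).** Use (5) with $M=N$. The networks $\tilde P_j$ and $\tilde\phi_{\ell,i}$ have total size $\tilde O(N)$. Forming all sums $\sum_jB_{ij}^{n,\ell}\tilde P_j$ takes $\tilde O(N)$ weights, and there are $\tilde O(N)$ products. The depth is $\tilde O(1)$ and the weights are polynomially bounded. Theorem 3.6 and (7) give the error bound.

**Step 4. Case (b).** With $v_j$ from Lemma 3.1, put
$$g_{j,0}:=\Phi_1^{v_j},\qquad g_{j,\ell}:=\Phi^{v_j}_{2^{d\ell}}-\Phi^{v_j}_{2^{d(\ell-1)}}\quad(\ell\ge1).$$
The sum of $g_{j,\ell}P_j$ over all $j$ and all $2^{d\ell}\le N$ approximates $u$ to within $C(N^{-\alpha}+N^{-\gamma})$. Within a block, each $g_{j,\ell}$ is a network of size $O(m)$. Its $H^1$ norm is at most $Cw(n,m)/n$ and its $L^\infty$ norm is at most $CN^\theta$.

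If $nm\le N$, keep the whole block. Otherwise apply Lemma 3.4 with $k=N/\max\{n,m\}$ and $z_j=P_j(\boldsymbol y)$. By Lemma 3.2 the resulting error is at most
$$Cw(n,m)\sqrt{\max\{n,m\}/N}\le CN^{-r_0}.$$
The selected spatial networks and the matrix $G$ take $O(|\mathcal S|(m+n))=\tilde O(N)$ weights. Apply (7) and sum over the $O(\log^2N)$ blocks.

In both cases, making the network strictly layered costs a further factor $\tilde O(1)$. □

### A.5 Proof of Theorem 4.3

On inputs in $\{0,1\}$, negation is affine and conjunction is $\sigma(a+b-1)$. Boolean circuits are therefore ReLU networks of comparable size. We also need the following form of bit extraction.

**Lemma A.1.** *For $t\in\mathbb N_0$ and $\mu,L\in\mathbb N$, every table $\{0,1\}^t\to\{0,1\}^\mu$ is realized exactly by a network of size $C(1+t)(2^t\mu/L+\mu+L)$ and depth $C(L+t)$, with weights bounded by $C(1+t)$.*

*Proof.* First let $\mu\ge L$. The indicator of a given address is $\sigma(1-\text{Hamming distance})$, which is one unit with at most $t+1$ weights. Split each word into $\lceil\mu/L\rceil$ strings of at most $L$ bits, and encode a string $(b_k)$ as $\xi=\sum_k2b_k3^{-k}$.

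Linear combinations of the indicators return the codes of the addressed word, using at most $2^t\lceil\mu/L\rceil$ weights. The first bit of a string is $b_1=\sigma(3\xi-1)-\sigma(3\xi-2)$, and $3\xi-2b_1$ encodes the remaining bits. Decoding all strings in parallel takes size $O(\mu)$ and depth $O(L)$.

Now let $\mu<L$. Concatenate the words whose addresses differ only in the last $t':=\min\{t,\lceil\log_2(L/\mu)\rceil\}$ bits. The new words have length less than $2L$. Either the first case applies to them, or there is only one word, which we store in biases. Then $t'$ successive selections of one half recover the required word with $O(L)$ gates. □

*Proof of Theorem 4.3.* Use (5) with $M=NL$. It suffices to emulate one block $B=B^{n,\ell}$, to any prescribed negative power of $N$, with size $\tilde O(N)$ and depth $\tilde O(L)$. Round its entries toward zero to $O(\log N)$ binary digits, and number its columns $1,\dots,n$.

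**Step 1. Retrieving a row.** Suppose we are given an address of $i\in I_\ell$ consisting of $d\ell+O(1)$ bits. For each power of two $k\le n$, consider the class of rows whose number of nonzero entries lies in $(k/2,k]$. This class has at most $CM/k$ rows.

A first table maps the address of $i$ to the number of the row within this class, or to $0$ if it is not in the class. A second table maps this number to $k$ records. If the nonzero entries lie in columns $j_1<j_2<\cdots$, record $t$ holds the entry $B_{ij_t}$ and the shift $s_t:=j_t-t$. Unused records are zero, as are all records for the number $0$.

Each table stores $\tilde O(M)$ bits, in words of length $\tilde O(N)$. By Lemma A.1, each has size $\tilde O(N)$ and depth $\tilde O(L)$.

**Step 2. Placing the entries.** We use the classical procedure of monotone routing. Start with record $t$ in slot $t$ of an array of $n$ slots, whose other slots are zero. For $b=\log_2n-1,\dots,0$, move a record forward by $2^b$ slots if bit $b$ of its shift is one.

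After stage $b$, record $t$ is in slot $t+2^b\lfloor s_t/2^b\rfloor$. The shifts $s_t$ are nondecreasing, so these slots are distinct. Each stage is therefore a circuit with $\tilde O(n)$ gates. At the end, record $t$ is in slot $j_t$.

A disjunction over the classes $k$ now gives the digits of the whole row $(B_{ij})_j$. With $\tilde O(n)$ further weights we compute
$$\tilde F_i(\boldsymbol y):=\sum_j\tilde\times\big(B_{ij},\tilde P_{n+j-1}(\boldsymbol y)\big).$$

**Step 3. Locating the point.** Use $\tilde\phi_{\ell,i}=2^{\ell(d/q-1)}\tilde\Psi(2^\ell\cdot-i)$ from Appendix A.3. Split the indices $i$ into the $(4R)^d$ residue classes modulo $4R$. For one class choose a representative $i_0\in\mathbb Z^d$ and an integer $b=\ell+O(1)$ such that
$$\tau(\boldsymbol x):=(2^\ell\boldsymbol x-i_0)/(4R)\in[1,2^b-1]^d\qquad\text{on }\mathrm D.$$

The foldings $t\mapsto\min\{t,2^\mu-t\}$, for $\mu=b,\dots,0$, compute $\operatorname{dist}(t,\mathbb Z)$ on $[0,2^b]$. By the symmetry and support of $\tilde\Psi$, a network of size $\tilde O(1)$ thus computes
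$$\chi(\boldsymbol x):=\sum_{i\equiv i_0}\tilde\phi_{\ell,i}(\boldsymbol x)=2^{\ell(d/q-1)}\tilde\Psi\big((4R\operatorname{dist}(\tau_k(\boldsymbol x),\mathbb Z))_{k=1}^d\big).$$

If $\chi(\boldsymbol x)\ne0$, exactly one index $i$ contributes. In that case each coordinate of $\tau(\boldsymbol x)$ is within $1/4$ of the corresponding coordinate of the integer vector $(i-i_0)/(4R)$. The digits of this vector are obtained exactly from the recursion
$$e_\mu:=\sigma\big(2(t-2^\mu)+\tfrac32\big)-\sigma\big(2(t-2^\mu)+\tfrac12\big),\qquad t\leftarrow t-2^\mu e_\mu,\qquad\mu=b-1,\dots,0,$$
started at $t=\tau_k(\boldsymbol x)$. Use these digits as the address in Step 1, and call the output of Step 2 $\tilde F(\boldsymbol x,\boldsymbol y)$.

Where $\chi(\boldsymbol x)=0$, the digits may be meaningless, but (6) makes this harmless. Hence, on all of $\mathrm D\times U$,
$$\tilde\times\big(\chi(\boldsymbol x),\tilde F(\boldsymbol x,\boldsymbol y)\big)=\sum_{i\equiv i_0}\tilde\times\big(\tilde\phi_{\ell,i}(\boldsymbol x),\tilde F_i(\boldsymbol y)\big).$$
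The left side is a network of size $\tilde O(N)$ and depth $\tilde O(L)$, with polynomially bounded weights. The error of the right side is controlled by (7). Summing over residue classes and blocks, and using Theorem 3.6, completes the proof. □

### A.6 Proof of Theorem 5.1

We first fix $N,L$ and construct hard maps of finitely many variables. Call $\sum_jy_jv_j$ *admissible* if
$$\sum_j\|v_j\|_{\mathcal X}^p+\sum_j\|v_j\|_{\mathcal X^s}^{p^s}\le C.$$

Let $M:=C_1NL\log^2N$, with $C_1$ large. We consider a power of two $n$ and a power $m$ of $2^d$ with $M\le nm\le2^{d+1}M$, in the three configurations
$$(n,m)\simeq(1,M),\qquad(M,1),\qquad\big(M^{1/(1+\beta)},M^{\beta/(1+\beta)}\big).\tag{8}$$
The constants in the counting bounds below do not depend on $C_1$.

**Step 1. Test maps.** Divide a fixed closed cube in $\mathrm D$ into $m$ cubes $x_i+h[0,1]^d$, where $h\simeq m^{-1/d}$. Fix $\varphi\in C_c^\infty((0,1)^d)$ which equals the first coordinate on $[1/4,3/4]^d$. Put $\varphi_i:=h\varphi((\cdot-x_i)/h)$. Then
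$$\Big\|\sum_ia_i\varphi_i\Big\|_{W^{1+t,q}}\le Cm^{t/d-1/q}|a|_q,\qquad t\in\{0,s\}.\tag{9}$$

With $\omega:=w(n,m)/n$, define for $A\in\mathbb R^{m\times n}$
$$u_A(\boldsymbol y):=\omega\sum_i(A\boldsymbol y)_i\varphi_i,\qquad\boldsymbol y\in[-1,1]^n.$$
By (9) and Hölder's inequality, $u_A$ is admissible whenever
$$\sum_j\big(m^{-1/q}|A_{\cdot j}|_q\big)^2\le n.\tag{10}$$

Let $\Omega:=\bigcup_i(x_i+h[1/4,1/2]^d)$, whose volume does not depend on $m$. Put
$$\partial^hg(\boldsymbol x):=4h^{-1}\big(g(\boldsymbol x+he_1/4)-g(\boldsymbol x)\big).$$
Let $\|g\|_*$ be the $L^q$ norm of $\partial^hg$ for the uniform probability measure on $\Omega$. Since $\partial^h\varphi_i$ is the indicator of the $i$-th piece of $\Omega$,
$$\Big\|\sum_ia_i\varphi_i\Big\|_*=m^{-1/q}|a|_q,\qquad\|g\|_*\le C\|g\|_{W^{1,q}},\qquad\|g\|_*\le8h^{-1}\|g\|_{L^\infty}.\tag{11}$$

**Step 2. Separation.** By the Gilbert–Varshamov bound, there is a set $\mathcal A\subset\{\pm1\}^{m\times n}$ of at least $e^{nm/8}$ matrices, any two of which differ in at least $nm/4$ entries. They all satisfy (10).

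Let $E$ be the difference of two distinct members, and let $n_i$ count the nonzero entries in row $i$. For random signs $z$, Khintchine's inequality gives $\mathbb E|(Ez)_i|\ge\sqrt{2n_i}\ge n_i/\sqrt n$. Hence $\max_{|z|_\infty\le1}|Ez|_1\ge m\sqrt n/4$. This maximum is invariant under transposition, so it is also at least $n\sqrt m/4$.

Moreover, some row has $n_i\ge n/4$, and its signs give $|Ez|_\infty\ge n/2$. Together these bounds yield
$$\sup_{\boldsymbol y}\|u_A(\boldsymbol y)-u_{A'}(\boldsymbol y)\|_*\ge\Delta:=\tfrac14w(n,m)\max\{n^{-1/2},m^{-1/\bar q}\}\tag{12}$$
for distinct $A,A'\in\mathcal A$.

**Step 3. Bounded weights.** A network of size $N$ has at most $N$ nonzero units. With $d+n$ inputs, there are thus at most $e^{CN\log M}$ patterns of connections.

Fix a pattern of depth at most $L$, and consider weights bounded by $N^\kappa$. Induction over the layers shows that changing each weight by at most $\eta$ changes the output on $\mathrm D\times[-1,1]^n$ by at most $\eta N^{CL}$. Since $h\Delta\ge cM^{-C}$, the networks can be divided into at most
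$$\exp\big(CN(L\log N+\log M)\big)$$
classes, each of diameter at most $h\Delta/16$ in the supremum norm. For large $C_1$ this number is smaller than $|\mathcal A|$.

Suppose every $u_A$, $A\in\mathcal A$, had a network approximation with error at most $\epsilon$. Two of these networks would lie in one class. Then (11) and (12) give $\Delta\le C\epsilon+\Delta/2$. So some $u_A$ has error at least $c\Delta$ for all such networks. By (3), one of the configurations (8) has $\Delta\ge cM^{-r_0}$.

**Step 4. Arbitrary weights.** Let $q\le2$. Take an $n\times n$ Hadamard matrix $H$, with columns $\boldsymbol y^1,\dots,\boldsymbol y^n$. For $S\in\mathcal A$ put $A(S):=n^{-1/2}SH^\top$. Its squared Frobenius norm is $mn$, so it satisfies (10). For $\xi\in h[1/4,1/2]^d$,
$$\partial^hu_{A(S)}(x_i+\xi,\boldsymbol y^t)=\omega\sqrt n\,S_{it}.$$

Suppose each $u_{A(S)}$ has a network approximation $f_S$ with error at most $c\omega\sqrt n$, for a small constant $c$. By (11), the sign of $\partial^hf_S(x_i+\xi,\boldsymbol y^t)$ then differs from $S_{it}$ with probability at most $1/32$, for uniformly random $(i,t,\xi)$.

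Average over $S$ and apply Markov's inequality. There is one $\xi$ for which at least half of the matrices $S$ have at most $nm/16$ wrong signs. These matrices produce distinct sign patterns on the $nm$ points $(x_i+\xi,\boldsymbol y^t)$. There are thus at least $\frac12e^{nm/8}$ such patterns.

On the other hand, for a fixed pattern of connections, $\partial^hf$ belongs to a ReLU architecture with $O(N)$ parameters and $O(L)$ layers. By [7], which allows skip connections, the VC dimension of such an architecture is $O(NL\log N)$. Sauer's lemma, summed over the patterns of connections, allows at most $\exp(CNL\log N\log M)$ sign patterns. For large $C_1$ this is a contradiction.

Hence some $u_{A(S)}$ has error at least $cw(n,m)n^{-1/2}$. By (2), the first or the third configuration in (8) makes this at least $cM^{-r_1}$.

**Step 5. The number of inputs.** Fix $0\ne v\in C_c^\infty(\mathrm D)$. The map $N^{-1/p}v\sum_{j\le2N}y_j$ is admissible. A network of size $N$ ignores at least $N$ of these variables. Setting the ignored variables all to $1$ and then all to $-1$ shows that its error is at least $N^{-\alpha}\|v\|_{\mathcal X}$.

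**Step 6. One map for all sizes.** Carry out Steps 3 to 5 for all powers of two $N\ge2$ and $L\le N$, with $\kappa+3/p$ in place of $\kappa$. Multiply each resulting map by $(\log_2N)^{-3/p}$, give it its own group of variables, and let $u$ be the sum.

Since $\sum_k(k+1)k^{-3}<\infty$, the map $u=\sum_jy_jv_j$ is admissible. Discard zero coefficients and order the variables so that $b_j:=\|v_j\|_{\mathcal X}$ is nonincreasing. On every polyellipse from Section 2.1, the series is bounded by $\sum_jb_j\rho_j\le|\boldsymbol b|_1+\varepsilon$. Its nonzero gpc coefficients are the $v_j$. Thus Assumption 2.1 holds.

Given a network for $u$, round $N$ and $L$ up to powers of two. Set all variables outside one of the corresponding groups to zero, and multiply the output by $(\log_2N)^{3/p}$. This does not increase size or depth, and it increases the weights by a factor of at most $N^{3/p}$. Steps 3 and 5 now give (i), and Steps 4 and 5 give (ii). □
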